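\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A square-root threshold for non-adaptive group testing in random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-adaptive group testing in random hypergraphs}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph, the defective set is known to be one of the hyperedges. We ask how many non-adaptive tests identify it without error in a \emph{random} $d$-uniform hypergraph with $n$ vertices and $m\to\infty$ expected hyperedges, when the tests are chosen after seeing the hypergraph. Let $N=\binom nd$, fix $\delta,\eps>0$, and assume $2\le d\le n^{1-\delta}$. With high probability, the optimum is $(1+o(1))\log_2\max\{m,m^2d/n\}$ if $m\le N^{1/2-\eps}$, and it is within a constant factor of the optimum for classical group testing if $m\ge N^{1/2+\eps}$. We determine the optimum up to a factor $1+o(1)$ for every $m=O(\sqrt{nN})$ and, when $d/\log n\to\infty$, also for larger $m$ with $\ln\frac{m^2}{nN}=o(\min\{d,n/d\})$. When $d$ is a fixed power of $n$, we obtain its order for every $m$. A lower bound stated by De Bonis for all dense hypergraphs turns out to fail for some of them. For $d\le\sqrt n$, its version without a restriction on intersections does hold for random hypergraphs with $m\ge N^{1/2+\eps}$.
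\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dor}, is the search for the defective members of a population of $n$ items. A test on a group of items reveals only whether the group contains a defective. In the classical problem any set of $d$ items may be the defective set. Gonen, Langberg and Sprintson \cite{gls} assume instead that the defective set is a hyperedge of a known hypergraph, whose hyperedges may describe households, classes or work teams.

For a set $E$ of hyperedges of size $d$, let $t(E)$ be the least number of tests, all fixed in advance, that always identify the defective hyperedge. De Bonis \cite{db} proposed to bound $t(E)$ from below in terms of the density of $E$. We will see that density does not force every hypergraph to be hard. This suggests the question studied here: \emph{how many tests does a typical hypergraph of a given density need, and at what density does the knowledge of the hypergraph stop helping?}

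\subsection{Related work and our contribution}
We begin with the classical case, where $E$ consists of all $N=\binom nd$ sets of size $d$. Write $t^*$ for $t(E)$ in this case. It is known \cite{dr,ks,rus} that
\begin{equation}\label{eq:classical}
\Omega\Big(\min\Big\{n,\frac{d^2\log n}{\log d}\Big\}\Big)\le t^*\le
O\Big(\min\Big\{n,\ d^2\log n,\ \frac{d^2\log^2 n}{\log^2 d}\Big\}\Big).
\end{equation}
For an arbitrary hypergraph, the counting bound is $t(E)\ge\log|E|$. If $|e\setminus e'|\ge p$ for all distinct $e,e'\in E$, then $t(E)=O(\frac dp\log|E|)$ \cite{sofsem,gls}. Algorithms with several stages appear in \cite{sofsem,db,vor}. Nikpey, Sarkar and Saeedi Bidokhti \cite{nik} consider random hypergraphs of candidates, in their analysis of an adaptive algorithm. Learning an unknown random hypergraph \cite{art} is a different problem from ours.

Corollary 2 of \cite{db} (we refer to the April 2024 version) states a lower bound for all dense $d$-uniform hypergraphs with bounded pairwise intersections. Take the intersection bound to be $d-1$, which is no restriction, and take its constants to be $c=6/5$ and $\tilde c=9/10$. It then says that $d\ge5$ and $|E|\ge n^{0.9(d-1)}$ imply
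\begin{equation}\label{eq:claimed}
t(E)=\Omega\Big(\frac d{\log d}\log|E|\Big).
\end{equation}
This fails as $d$ grows. Split $n=d2^k$ vertices into $d$ equal parts, where $2^k\ge d^9$, and let $E$ consist of the sets with one vertex in each part. Then $|E|=2^{kd}\ge n^{0.9d}$, while $k$ tests per part suffice, so $t(E)=\log|E|$. In fact, the almost separable matrices of \cite{abg} give hypergraphs with $0.99N$ hyperedges and $t(E)=O(d\log n)$ whenever $d=o(n)$.

\smallskip
We study a random $d$-uniform hypergraph $\bE$ with $m\to\infty$ expected hyperedges, where $2\le d\le n^{1-\delta}$ for a fixed $\delta>0$. All the following statements hold with high probability, and $\eps>0$ is fixed.

For $m\le N^{1/2-\eps}$ we prove that
\[
t(\bE)=(1+o(1))\big(\log m+\max\{0,\log(md/n)\}\big).
\]
The excess over the counting bound is thus the logarithm of the average degree, once that degree exceeds one. In this range the order $\log m$ already follows from \cite{gls}; the asymptotic value is new.

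For $m\ge N^{1/2+\eps}$ we prove that $t(\bE)=\Theta(t^*)$ (Corollary \ref{cor:dense}). A random list of slightly more than $\sqrt N$ candidates is therefore as hard, up to a constant factor, as the list of all $N$. The proof is a reduction, so it does not lose the gap in (\ref{eq:classical}). For $d\le\sqrt n$ it gives (\ref{eq:claimed}).

Our main result, Theorem \ref{thm:main}, follows the transition between these two behaviours. Put $\lambda=\ln\frac{m^2}{nN}$. The theorem gives $t(\bE)$ up to a factor $1+o(1)$ whenever $\lambda$ is bounded above, and also when $d/\log n\to\infty$ and $0\le\lambda=o(\min\{d,n/d\})$. In the latter range,
\[
t(\bE)=(1+o(1))\max\Big\{\log N,\ \frac{d\,(\ln(dn)+\lambda)}{2\ln^22}\Big\}.
\]
When $d$ is a fixed power of $n$, we obtain the order of $t(\bE)$ for every $m$ (Theorem \ref{thm:main} and Corollary \ref{cor:poly}).

Several ingredients come from earlier work. Lower bounds of birthday type are known for the additive analogue of our problem, in which hyperedges must receive distinct sums of labels \cite{acy,bp}. Lemma \ref{lem:hide} adapts the correlation argument for disguised items in \cite{ald,cghl,mt}. Our algorithms start from the Bernoulli tests of Seb\H{o} \cite{seb} (see also \cite{abg}) and from designs with a fixed number of tests per item \cite{jas}. The additional difficulty is that the tests may be fitted to the hypergraph. The lower bounds must allow for this, and the algorithms must exploit it.

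\section{Notation and terminology}
We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $\eu$ for the base of $\ln$. A hypergraph on $[n]$ is identified with its set of hyperedges. The \emph{distance} between two $d$-sets $e,e'$ is $|e\setminus e'|$.

Throughout, $\delta\in(0,1)$ is fixed, $n\to\infty$, and $d=d(n)$ and $m=m(n)$ satisfy
\[
2\le d\le n^{1-\delta},\qquad m\le N=\binom nd,\qquad m\to\infty .
\]
Inequalities are asserted for large $n$, and implied constants may depend on parameters declared fixed. We write \emph{whp} for ``with probability tending to one''. When we distinguish cases by asymptotic behaviour, we tacitly pass to subsequences.

The number of $d$-sets at distance $j$ from a given one is $Q_j=\binom dj\binom{n-d}j$. For $1\le j\le d$, the usual estimates of binomial coefficients give
\begin{equation}\label{eq:Q}
\Big(\frac{dn}{2j^2}\Big)^j\le Q_j\le\Big(\frac{\eu^2dn}{j^2}\Big)^j,
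\qquad \delta d\ln n\le\ln N\sim d\ln\frac nd .
\end{equation}

\section{The group testing model}
A \emph{test} is a subset of $[n]$. It \emph{separates} two sets if it meets exactly one of them. A \emph{code} of length $t$ is a list of $t$ tests, or equivalently a $t\times n$ binary matrix. The \emph{response vector} of a set records which tests it meets.

\begin{definition}[\cite{sofsem,gls}]
A code is $E$-separable if every two distinct hyperedges of $E$ are separated by one of its tests. The least length of such a code is $t(E)$.
\end{definition}

\subsection{Random hypergraphs}
The random hypergraph $\bE$ contains each $d$-subset of $[n]$ independently with probability $\rho=m/N$. Whp $|\bE|\sim m$. Since $t(E)$ is monotone in $E$, a lower bound for one value of $m$ holds for all larger values. Put
\[
\lambda=\ln\frac{m^2}{nN},\qquad \nu=\min\{m,n/d\},\qquad P_j=\rho^2NQ_j=n\eu^{\lambda}Q_j .
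\]
Thus $P_j$ is the expected number of ordered pairs of hyperedges at distance $j\ge1$. Our results are stated in terms of
\[
A=\log\frac{m^2}{\nu},\qquad B=\frac{dW}{2\ln^22},\qquad
W=\begin{cases}
\ln(dn)+\lambda&\text{if }\lambda\ge0,\\
\ln(dn)-2\ln(1+|\lambda|)&\text{if }-d\le\lambda<0,\\
0&\text{if }\lambda<-d.
\end{cases}
\]
Always $\log m\le A\le2\log m$. If $\lambda\ge-d$, then $m^2\ge n(n/(\eu d))^d\ge(n/d)^2$, and
\begin{equation}\label{eq:window}
A=\log N+\log d+\lambda/\ln2,\qquad W\ge\delta\ln n-1 .
\end{equation}

We use the Chernoff, bounded differences and Harris inequalities \cite{as}. We also use the local lemma \cite{as} in the following form. Let finitely many bad events be determined by independent variables. Suppose that, for each bad event, the bad events sharing a variable with it (itself included) have probabilities summing to at most $1/4$. Then with positive probability no bad event occurs. Our last tool is the disjointness lemma of Erd\H{o}s and Tetali \cite{et}.

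\begin{lemma}\label{lem:tail}
Let $\mathcal P$ be a family of nonempty sets of $d$-sets, and let $z$ be the expected number of its members contained in $\bE$. The probability that $\bE$ contains $k$ members of $\mathcal P$, no two of which share a hyperedge, is at most $z^k/k!$. If $L\ge3$ and $k\ge L(1+z)$, this is at most $(\eu/L)^L$.
\end{lemma}
\begin{proof}
Members that share no hyperedge occur independently. Sum over all choices of $k$ such members, and use $k!\ge(k/\eu)^k$. \qed
\end{proof}

\section{Lower bounds on the length of $\bE$-separable codes}
A code splits the $d$-sets into classes according to their response vectors. It is $\bE$-separable only if no class contains two hyperedges. We will show that for a short code this is so unlikely that we can afford a union bound over all codes. Let $g(u)=u-\ln(1+u)$ for $u\ge0$. This function is convex and increasing, and
\[
g(u)\ge\frac{u^2}{2(1+u)}\ge\frac14\min\{u,u^2\}.
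\]

\begin{lemma}\label{lem:birthday}
Let $C_1,C_2,\dots$ be disjoint nonempty families of $d$-sets, and let $u_i=\rho(|C_i|-1)$. The probability that each $C_i$ contains at most one hyperedge of $\bE$ is at most $\exp(-\sum_i g(u_i))$.
\end{lemma}
\begin{proof}
The events for different $i$ are independent. The $i$-th has probability $(1-\rho)^{|C_i|-1}(1+u_i)\le\eu^{-g(u_i)}$. \qed
\end{proof}

\subsection{Hypergraphs above the threshold}

\begin{theorem}\label{thm:dense}
If $\lambda\ge8\ln n$, then whp $t(\bE)\ge\dfrac{\lambda}{5\ln N}\,t^*$.
\end{theorem}
\begin{proof}
There are $2^{n^2}$ codes of length $n$. By Lemma \ref{lem:birthday}, whp the classes of each such code that is $\bE$-separable satisfy $\sum_ig(u_i)\le n^2$. This applies to a shortest $\bE$-separable code $M$, because $t(\bE)\le n$ and adding empty tests does not change the classes. Treating the terms with $u_i\le1$ and $u_i>1$ separately, we get $\sum_iu_i^2\le4n^2+(4n^2)^2\le20n^4$. Hence the number of ordered pairs of distinct $d$-sets that $M$ does not separate is
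\[
\sum_i|C_i|(|C_i|-1)\le2\rho^{-2}\sum_iu_i^2\le40n^3\eu^{-\lambda}N\le\eu^{-\lambda/2}N .
\]
The permutations of $[n]$ act transitively on the $NQ_j\ge N$ ordered pairs at distance $j$. So a copy of $M$ with randomly permuted columns fails to separate any given pair with probability at most $\eu^{-\lambda/2}$.

Take $r=\lceil4\ln N/\lambda\rceil$ independent copies. Since $\binom N2\eu^{-r\lambda/2}<1$, some choice of the copies separates all pairs of $d$-sets. Thus $t^*\le r\,t(\bE)$. Finally, $r\le5\ln N/\lambda$ because $\lambda\le\ln N$. \qed
\end{proof}

\begin{corollary}\label{cor:dense}
Fix $\eps>0$. If $m\ge N^{1/2+\eps}$, then whp $t(\bE)=\Theta(t^*)$, with constants depending only on $\eps$ and $\delta$. If also $d\le\sqrt n$, then whp $t(\bE)=\Omega(\frac d{\log d}\log|\bE|)$.
\end{corollary}
\begin{proof}
Clearly $t(\bE)\le t^*$. If $\eps\ln N\ge8\ln n$, then $\lambda\ge\eps\ln N$ and Theorem \ref{thm:dense} applies. Otherwise $d<8/(\eps\delta)$, so $t^*=O(\log n)$ and the counting bound suffices. The last assertion follows from (\ref{eq:classical}) and $\log|\bE|\le d\log n$. \qed
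\end{proof}

\subsection{A lower bound from the number of response vectors}
For sharp bounds we need a smaller union bound. Let $s=\lceil4(n/d)\ln n\rceil$. Call a code \emph{trimmed} if all its tests have at most $s$ vertices, and call a test \emph{full} if it has exactly $s$. For a trimmed code $M$, take the $d$-sets that meet every full test and split them by their response vectors. We call the resulting classes the \emph{cells} of $M$, and put
\[
G(M)=\sum_{\text{cells }C}g\big(\rho(|C|-1)\big).
\]

\begin{lemma}\label{lem:trim}
Let $t\ge1$. If every trimmed code $M$ of length $t$ has $G(M)\ge15(nt/d)\ln^2n$, then whp $t(\bE)>t$.
\end{lemma}
\begin{proof}
Given an $\bE$-separable code of length $t$, replace each test with more than $s$ vertices by a subset of size $s$. Two sets in one cell of the new code have equal response vectors in the old code. So each cell contains at most one hyperedge. There are at most $n^{2st}$ trimmed codes, and each has $G(M)\ge3st\ln n$. By Lemma \ref{lem:birthday}, one of them has this property with probability at most $n^{-st}$. \qed
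\end{proof}

\begin{theorem}\label{thm:lowA}
Whp $t(\bE)\ge\min\{A,\log N\}-O(\log\log m)$.
\end{theorem}
\begin{proof}
Let $t=\lfloor\min\{A,\log N\}-4\log\log m\rfloor$. If $t<\log m$, the counting bound proves the claim. So assume $2^t\ge m$. Then $A>\log m$, which means that $m>n/d\ge n^\delta$ and $2^A=m^2d/n$.

Let $M$ be a trimmed code of length $t$. A uniformly random $d$-set misses a given full test with probability at most $\eu^{-sd/n}\le n^{-4}$, and $t\le n$. So the cells contain at least $N/2$ sets. There are at most $2^t\le N/4$ cells, whence $\sum_C\rho(|C|-1)\ge m/4$. By convexity,
\[
G(M)\ge2^tg(m2^{-t}/4)\ge\frac{m^22^{-t}}{64}\ge\frac{n\log^4m}{64d}.
\]
Since $t\le2\log m$ and $\ln n=O(\log m)$, Lemma \ref{lem:trim} applies. \qed
\end{proof}

\subsection{A lower bound from close pairs}
Fix a trimmed code. We say that a set $S$ \emph{hides} a set $X$ disjoint from it if $S$ meets every full test and every test that meets $X$.

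\begin{lemma}\label{lem:hide}
For every $\eps\in(0,1)$ there is $c_0\in(0,1)$ with the following property. Let $d\to\infty$, $k\sim d$ and $r\in\{1,2\}$, and consider a trimmed code of length $t\le c_0\min\{n,d^2\}$. If $X,S$ are uniformly random disjoint sets of sizes $r,k$, then
\[
\Pr[S\text{ hides }X]\ge\frac18\exp\Big(-r(1+\eps)\frac{t\ln^22}{d}\Big).
\]
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1/10)$ with $(1-\gamma)^{-2}(1-2\gamma)^{-1}\le1+\eps$, and let $c_0=\gamma^2/12$. Let $U$ be the set of vertices that lie in no test of size less than $2/\gamma$. Then $|U|\ge n-2t/\gamma\ge(1-\gamma)n$. Put $p=(1-2\gamma)d/n$ and $a=(1-\gamma)p$, and define
\[
f(x)=-\sum_{\text{tests }T\ni x}\ln\big(1-\eu^{-a|T|}\big).
\]
For $0<y<1$ we have $\ln y\,\ln(1-y)\le\ln^22$. Taking $y=\eu^{-a|T|}$ shows that each test contributes at most $(\ln^22)/a$ to $\sum_xf(x)$. So the mean of $f$ on $U$ is at most $F=(1+\eps)(\ln^22)t/d$.

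Fix an $r$-set $X\subseteq U$, and let $R$ contain each vertex outside $X$ independently with probability $p$. If a test $T$ meets $X$, then $R$ misses it with probability at most $\eu^{-p(|T|-2)}\le\eu^{-a|T|}$. The probability that $R$ misses some full test is at most $t\eu^{-p(s-2)}\le1/2$. By the Harris inequality,
\[
\Pr[R\text{ hides }X]\ge\frac12\exp\Big(-\sum_{x\in X}f(x)\Big).
\]
By Jensen's inequality, the average of this over $X\subseteq U$ is at least $\frac12\eu^{-rF}$.

We have $k\ge(1-\gamma)d$ and $rF\le2c_0d=\gamma^2d/6$. Hence the Chernoff bound gives $\Pr[|R|>k]\le\eu^{-\gamma^2d/3}\le\frac14\eu^{-rF}$. When $|R|\le k$, we can extend $R$ to a uniformly random $k$-set disjoint from $X$, and this preserves hiding. Thus, given $X\subseteq U$, the set $S$ hides $X$ with probability at least $\frac14\eu^{-rF}$. Finally, $\Pr[X\subseteq U]\ge1/2$. \qed
\end{proof}

\begin{theorem}\label{thm:lowB}
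For every $\eps\in(0,1/2)$ there is $c>0$ such that, if $d/\log n\to\infty$ and $-d\le\lambda\le c\min\{d,n/d\}$, then whp $t(\bE)\ge(1-2\eps)B$.
\end{theorem}
\begin{proof}
Let $c=c_0/2$, with $c_0$ as in Lemma \ref{lem:hide}. Let $M$ be a trimmed code of length $t=\lfloor(1-2\eps)B\rfloor$. Then $t\le c_0\min\{n,d^2\}$, and the probability in Lemma \ref{lem:hide} is at least $\frac18\eu^{-r(1-\eps)W/2}$.

Put $j=1$ if $\lambda\ge0$, and $j=\lceil|\lambda|/\sqrt{\ln n}\rceil$ otherwise. In both cases $j=o(d)$. Let $K$ count the ordered pairs of $d$-sets at distance $j$ that lie in a common cell. Suppose that a $(d-j)$-set $S$ hides every vertex of two disjoint $j$-sets $X,X'$. Then $(S\cup X,S\cup X')$ is counted by $K$, and this pair determines $S,X,X'$. We claim that
\begin{equation}\label{eq:K}
\rho^2K\ge n\eu^{\eps W/2}.
\end{equation}

If $\lambda\ge0$, apply Lemma \ref{lem:hide} with $r=2$ and $k=d-1$. As $P_1\ge n\eu^W/2$, we obtain $\rho^2K\ge\frac18P_1\eu^{-(1-\eps)W}\ge\frac n{16}\eu^{\eps W}$, which implies (\ref{eq:K}).

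If $\lambda<0$, apply the lemma with $r=1$ and $k=d-j$. The number $H$ of vertices hidden by a random $(d-j)$-set has mean $\bar H\ge\frac n{16}\eu^{-(1-\eps)W/2}$. From $j\le1+|\lambda|$ we get $\eu^W\le dn/j^2$, so $\bar H\ge\frac j{16}\sqrt{n/d}\ge4j$. There are at least $(\max\{H-2j,0\}/j)^{2j}$ choices for $(X,X')$, and this expression is convex in $H$. Therefore
\[
K\ge\binom n{d-j}\Big(\frac{\bar H}{2j}\Big)^{2j}\ge N\Big(\frac d{2n}\Big)^j\Big(\frac{\bar H}{2j}\Big)^{2j}.
\]
Since $\rho^2N=n\eu^\lambda$, it follows that
\[
\rho^2K\ge n\Big(\eu^{\lambda/j}\,\frac{dn}{2048j^2}\,\eu^{-(1-\eps)W}\Big)^j
\ge n\Big(\frac{\eu^{\eps W-\sqrt{\ln n}}}{2048}\Big)^j .
\]
By (\ref{eq:window}), this implies (\ref{eq:K}).

It remains to compare $K$ with $G(M)$. We have $\ln Q_j=o(\ln N)$ and $\ln\rho\sim-\frac12\ln N$, so $Q_j\le1/\rho$. A cell $C$ with $u=\rho(|C|-1)$ therefore contributes at most
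\[
|C|\min\{|C|-1,1/\rho\}\le2\rho^{-2}\min\{u^2,u\}\le8\rho^{-2}g(u)
\]
to $K$. Hence $G(M)\ge n\eu^{\eps W/2}/8$. On the other hand, $(nt/d)\ln^2n=O(nW^3)$. Lemma \ref{lem:trim} completes the proof. \qed
\end{proof}

\section{Non-adaptive algorithms for random hypergraphs}
\subsection{Hypergraphs below the threshold}
A \emph{Bernoulli code} has independent entries, each equal to $1$ with probability $1-2^{-1/d}$. One of its tests fails to separate two $d$-sets at distance $j$ with probability $1-2\cdot\frac12(1-2^{-j/d})=2^{-j/d}$, as in \cite{seb,abg}. Put $\mu=m^2/N=n\eu^\lambda$. From (\ref{eq:Q}) and $N\ge(n/d)^d$ we get
\begin{equation}\label{eq:P}
P_j=\mu Q_j\le(\eu d/j)^{2j}\mu N^{j/d}=(\eu d/j)^{2j}\mu^{1-j/d}m^{2j/d}.
\end{equation}

\begin{theorem}\label{thm:upA}
Suppose that $\lambda$ is bounded above.
\begin{enumerate}
\item[(a)] Whp $t(\bE)\le A+O(d\log(d\log n))$.
\item[(b)] If $d=n^{o(1)}$ or $\lambda<-d$, then whp $t(\bE)\le(1+o(1))A$.
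\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mathcal Y_{v,j}$ be the set of unordered pairs of hyperedges at distance $j$ whose union contains the vertex $v$. Apply Lemma \ref{lem:tail} with $L=\ln N$. Since $(\eu/L)^L=N^{-\omega(1)}$, whp the following hold for all $v$ and $j$:
\begin{itemize}
\item the degree of $v$ is at most $L(1+md/n)\le2Lm/\nu$;
\item every $d$-set is at distance $j$ from at most $L(1+P_j/m)$ hyperedges;
\item every subfamily of $\mathcal Y_{v,j}$ in which no two pairs share a hyperedge has at most $L(1+dP_j/n)\le L(1+P_j/\nu)$ members.
\end{itemize}
These properties imply $|\mathcal Y_{v,j}|\le4L^2(1+P_j/\nu)$. Indeed, if $P_j\ge m$, multiply the first two bounds. If $P_j<m$, take a maximal subfamily as in the third property. Every pair in $\mathcal Y_{v,j}$ contains one of its hyperedges, and each of these lies in at most $2L$ pairs.

Fix such a hypergraph, take a Bernoulli code of length $t$, and let $\sigma=2^{(t-A)/d}$. We have $\mu/\nu=\max\{\rho,d\eu^\lambda\}=O(d)$. So (\ref{eq:P}) gives $P_j/\nu=O(d)(\eu d)^{2j}2^{Aj/d}$, and hence
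\[
|\mathcal Y_{v,j}|\,2^{-tj/d}=O(dL^2)\big((\eu d)^2/\sigma\big)^j .
\]
For each pair of hyperedges, consider the bad event that it is not separated. This event depends on at most $2d$ columns. If $\sigma\ge2(\eu d)^2$, the probabilities of the events sharing a column with it sum to $O(d^4L^2/\sigma)$. The local lemma applies once $\sigma$ is a large enough constant multiple of $d^4L^2$. This proves (a).

\smallskip
(b) We distinguish three cases.

\emph{Case 1: $\log m=o(\log N)$.} Fix a small $\eta>0$. Two independent random $d$-sets share at least $\eta d$ vertices with probability at most $2^d(d/n)^{\eta d}=N^{-\eta+o(1)}$. So whp no two hyperedges do so. Whp the maximum degree $\Delta$ is at most $m^{o(1)}m/\nu$. This follows from Lemma \ref{lem:tail}, with $L=\ln n$ if $m\ge n^{\delta/2}$ and with $k=\lceil4/\delta\rceil$ otherwise.

Let $d'=\min\{d,\ln^2m\}$. There is a set $V'$ that contains between $(1-\eta)d'$ and $(1+\eta)d'$ vertices of each hyperedge, and at most $2\eta d'$ vertices of the intersection of any two. If $d'=d$, take $V'=[n]$. Otherwise keep each vertex with probability $d'/d$; each of the $O(m^2)$ conditions then fails with probability $\eu^{-\Omega(\ln^2m)}$.

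Let each test contain each vertex of $V'$ independently with probability $1-2^{-1/d'}$, and no other vertex. A test separates a given pair of hyperedges with probability at least $2\cdot2^{-1-\eta}(1-2^{-1+3\eta})=\frac12-O(\eta)$. Each bad event depends on at most $4d'$ columns, and each column affects at most $\Delta|\bE|$ events. As $d'\Delta|\bE|\le m^{o(1)}2^A$, the local lemma applies with $t=(1+O(\eta))A$. Since $\eta$ is arbitrary, the claim follows.

\emph{Case 2: $\log m=\Omega(\log N)$ and $d=n^{o(1)}$.} Here $A=\Omega(d\log n)$, so (a) suffices.

\emph{Case 3: $\log m=\Omega(\log N)$ and $d=n^{\Omega(1)}$.} Now $\lambda<-d$, so $\mu\le\eu^{-d/2}$. Also $A\sim2\log m$. Fix $\eps>0$, and let $t=\lceil2(1+\eps)\log m\rceil$ and $\tau=m^{-\eps/d}=o(1)$. By (\ref{eq:P}),
\[
P_j2^{-tj/d}\le\mu^{1-j/d}(\eu d\tau/j)^{2j}.
\]
For $j\le d/2$ this is at most $\eu^{-d/4+2d\tau}$, because $(\eu x/j)^j\le\eu^x$ for all $x>0$. For $j>d/2$ it is at most $(2\eu\tau)^d$. The sum over $j$ tends to zero, so a Bernoulli code of length $t$ is whp $\bE$-separable. \qed
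\end{proof}

\subsection{Hypergraphs near the threshold}
Here the code has two parts. The first is chosen independently of $\bE$ and leaves only a few close pairs of hyperedges unseparated. The second is fitted to these pairs. Both parts are fixed before any test is performed.

Let $q=\lceil d/\ln2\rceil$. A \emph{block} is a list of $q$ tests obtained by placing each vertex in exactly one of them, uniformly and independently. Let $\kappa_j$ be the probability that a block fails to separate two given $d$-sets at distance $j\ge1$.

\begin{lemma}\label{lem:block}
For all $j$ we have $\kappa_j\le\eu^3d^{3/2}\eu^{-j}$. Moreover, for every $\gamma\in(0,1/6)$ there is $\eta>0$ such that $\kappa_j\le(\frac12+3\gamma)^{2j}$ whenever $d$ is large and $j\le\eta d$.
\end{lemma}
\begin{proof}
Call the sets $e$ and $e'$. Replace the sizes of $e\cap e'$, $e\setminus e'$ and $e'\setminus e$ by independent Poisson variables with the same means. The $q$ tests become independent, and each separates the sets with probability $2\eu^{-d/q}(1-\eu^{-j/q})\ge1-\eu^{-j/q}$. So the block fails with probability at most $\eu^{-j}$. Each Poisson variable equals its mean with probability at least $1/(\eu\sqrt d)$. Conditioning on these three events gives the first bound.

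For the second, let $\phi$ be the fraction of the tests that meet $e\cap e'$. Its mean is at most $1-(1-1/q)^d=\frac12+o(1)$. By the bounded differences inequality, $\Pr[\phi>\frac12+\gamma]\le\eu^{-\gamma^2d/2}$, which is at most $\gamma^{2j}$ if $\eta$ is small.

Condition on a placement of $e\cap e'$ with $\phi\le\frac12+\gamma$, and place the other $2j$ vertices of $e\cup e'$ one by one. Call a vertex \emph{new} if it enters a test containing no vertex placed so far. Call it a \emph{repeat} if it is not new and its test misses $e\cap e'$. If the block fails, every test that receives a new vertex later receives a repeat. So the number $D$ of repeats minus the number of new vertices is nonnegative. At each step a repeat has conditional probability at most $2j/q$. With $z=2/\gamma$ and $\eta\le\gamma^2/8$, Markov's inequality for $z^D$ gives
\[
\Pr[D\ge0]\le(\phi+2jz/q+1/z)^{2j}\le(\tfrac12+2\gamma)^{2j}.
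\]
Hence $\kappa_j\le(\frac12+2\gamma)^{2j}+\gamma^{2j}\le(\frac12+3\gamma)^{2j}$. \qed
\end{proof}

\begin{lemma}\label{lem:repair}
Fix $\beta\in(0,1)$ and $J,C\ge1$. Suppose that $d/\log n\to\infty$ and $\lambda\le C\ln n$. Whp, every collection of at most $n^{1-\beta}$ pairs of hyperedges of $\bE$, each at distance at most $J$, can be separated by $o(d\log n)$ tests.
\end{lemma}
\begin{proof}
Call a pair of hyperedges \emph{close} if its distance is at most $J$. The expected number of close pairs is at most $\sum_{j=1}^JP_j\le n^{O(1)}$. The expected number of hyperedges lying in two close pairs is at most $\rho n^{O(1)}$. Since $\rho=(n\eu^\lambda/N)^{1/2}=n^{-\omega(1)}$, whp no two close pairs share a hyperedge.

Let $h=\lceil d/\ln n\rceil$, so that $h\to\infty$. For a set $X$ with $1\le|X|\le n^{1-\beta}$, call a close pair \emph{$X$-heavy} if one of its hyperedges has at least $h$ vertices in $X$. The expected number of $X$-heavy pairs is at most
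\[
n^{O(1)}\binom dh n^{-\beta h}\le n^{O(1)}(\eu n^{-\beta}\ln n)^h\le n^{-\beta h/2}.
\]
Apply Lemma \ref{lem:tail} with $k=\lceil|X|/\sqrt h\rceil$. The resulting probability is at most $n^{-\beta\sqrt h|X|/2}\le n^{-2|X|}$, and these bounds sum to $o(1)$ over all $X$. So whp, for every such $X$, fewer than $|X|/\sqrt h$ pairs are $X$-heavy.

Now take any $K\le n^{1-\beta}$ close pairs. For each pair $\{e,e'\}$ choose a vertex $x\in e\setminus e'$, and let $X$ be the set of chosen vertices. Form a test by including each vertex of $X$ with probability $1/h$. If the pair is not $X$-heavy, this test contains $x$ and misses $e'$ with probability at least $\frac1h(1-\frac1h)^{h-1}\ge1/(\eu h)$. Hence some $\lceil\eu h\ln n\rceil=O(d)$ tests separate all the given pairs that are not $X$-heavy. Fewer than $K/\sqrt h$ pairs remain, and we repeat the construction on them. After $O(1+\ln n/\ln h)=o(\log n)$ repetitions none is left. \qed
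\end{proof}

\begin{theorem}\label{thm:upB}
If $d/\log n\to\infty$ and $|\lambda|\le d$, then whp $t(\bE)\le(1+o(1))\max\{A,B\}$.
\end{theorem}
\begin{proof}
We first check that
\begin{equation}\label{eq:PW}
P_j\le n\eu^{j(W+3)}\qquad(1\le j\le d).
\end{equation}
By (\ref{eq:Q}), $\frac1j\ln(P_j/n)\le\lambda/j+\ln(dn)-2\ln j+2$. If $\lambda\ge0$, the right side is at most $W+2$. If $\lambda<0$, it equals $W+2\ln y-y+1/j+2$ with $y=(1+|\lambda|)/j$, and $2\ln y\le y$.

Fix $\eps\in(0,1)$. Choose $\gamma>0$ with $(\frac12+3\gamma)^{2(1+2\eps)}\le4^{-(1+\eps)}$, and take $\eta$ from Lemma \ref{lem:block}. The first part of the code consists of
\[
w=\big\lceil(1+2\eps)\max\{\ln(n/d),W/\ln4\}\big\rceil
\]
independent blocks. By (\ref{eq:window}), $A\sim d\log(n/d)$, so its length is $wq\sim(1+2\eps)\max\{A,B\}$. The expected number of pairs of hyperedges at distance $j$ that it leaves unseparated is at most $P_j\kappa_j^w$.

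For $j>\eta d$, (\ref{eq:Q}) gives $\ln P_j\le(1+o(1))j\ln(n/d)$, and Lemma \ref{lem:block} gives $\kappa_j\le\eu^{-(1-o(1))j}$. Thus $P_j\kappa_j^w\le(n/d)^{-\eps j}$, and whp all these pairs are separated.

For $j\le\eta d$, we have $\kappa_j^w\le\eu^{-(1+\eps)jW}$. Let $\beta=\eps\delta/5$. By (\ref{eq:PW}) and (\ref{eq:window}),
\[
P_j\kappa_j^w\le n\eu^{-\eps jW/2}\le n^{1-2\beta j}.
\]
If $\lambda>(4/\eps)\ln n$, the middle terms sum to $o(1)$, and whp the code is already $\bE$-separable. Otherwise, Markov's inequality shows that whp at most $n^{1-\beta}$ pairs are unseparated, all at distance at most $\lceil1/\beta\rceil$. By Lemma \ref{lem:repair}, a further $o(d\log n)=o(A)$ tests separate them. As $\eps$ is arbitrary, the theorem follows. \qed
\end{proof}

\section{The minimum number of tests for random hypergraphs}

\begin{theorem}\label{thm:main}
Let $2\le d\le n^{1-\delta}$ and $m\to\infty$. Suppose that either
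\begin{enumerate}
\item[(i)] $m=O(\sqrt{nN})$, or
\item[(ii)] $d/\log n\to\infty$ and $0\le\lambda=o(\min\{d,n/d\})$.
\end{enumerate}
Then whp
\[
t(\bE)=(1+o(1))\max\{A,B\}.
\]
If $d$ is fixed and $m=O(n^{(d+1)/2})$, then whp
\[
t(\bE)=\log\max\{m,m^2/n\}+O(\log\log n).
\]
\end{theorem}
\begin{proof}
In both cases $\lambda\le O(d)$, so $A\le\log N+O(d)=(1+o(1))\log N$. Theorem \ref{thm:lowA} therefore gives $t(\bE)\ge(1-o(1))A$.

If $\lambda<-d$, then $B=0$, and Theorem \ref{thm:upA}(b) gives the matching upper bound. If $\lambda\ge-d$ and $d/\log n\to\infty$, the result follows from Theorems \ref{thm:lowB} and \ref{thm:upB}. In the remaining case, $d=O(\log n)$ and $-d\le\lambda\le O(1)$. Then $W\sim\ln n$, so $B\sim A/(2\ln2)$ is smaller than $A$, and Theorem \ref{thm:upA}(b) applies again.

The statement for fixed $d$ follows from Theorems \ref{thm:lowA} and \ref{thm:upA}(a). \qed
\end{proof}

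If $m\le N^{1/2-\eps}$, then $\lambda<-d$, and we recover the first formula in the introduction. The theorem also locates the density at which the counting bound stops giving the right order.

\begin{corollary}
Let $d/\log n\to\infty$. If $m\le n^{O(1)}\sqrt N$, then whp $t(\bE)=O(\log m)$. If $m\ge n^{\omega(1)}\sqrt N$, then whp $t(\bE)=\omega(\log m)$.
\end{corollary}
\begin{proof}
In the first case $\lambda\le O(\log n)$, so Theorem \ref{thm:main} applies and $\max\{A,B\}=O(\log m)$. In the second case $\lambda/\log n\to\infty$. By decreasing $m$ we may keep this property and also ensure (ii). Then $B=\omega(d\log n)$, while the logarithm of the original $m$ is at most $d\log n$. \qed
\end{proof}

\begin{corollary}\label{cor:poly}
Let $d=n^{\theta+o(1)}$, where $\theta\in(0,1)$ is fixed. If $\lambda\ge0$, then whp
\[
t(\bE)=\Theta\big(\min\{d(\lambda+\log n),\ d^2,\ n\}\big).
\]
\end{corollary}
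\begin{proof}
By (\ref{eq:classical}), $t(\bE)\le t^*=O(\min\{d^2,n\})$. For $\lambda\le d$, Theorem \ref{thm:upB} gives the bound $O(d(\lambda+\log n))$. For the lower bound, take $c$ from Theorem \ref{thm:lowB} with $\eps=1/4$. If $\lambda>c\min\{d,n/d\}$, decrease $m$ until equality holds. Then apply that theorem. \qed
\end{proof}

We close with a comparison at $m=\sqrt N$, for $d$ as in Corollary \ref{cor:poly}. The expected number of pairs of hyperedges at distance one is then of order $dn$. With $p=1$, the general upper bound of \cite{sofsem,gls} is $O(d^2\log n)$. Theorem \ref{thm:main} shows that whp
\[
t(\bE)=(1+o(1))\max\Big\{\frac{1-\theta}{\ln2},\ \frac{1+\theta}{2\ln^22}\Big\}\,d\ln n .
\]
The second term, which comes from close pairs, is the larger one exactly when $\theta>\frac{2\ln2-1}{2\ln2+1}\approx0.162$.

We have not determined the leading constant outside the ranges of Theorem \ref{thm:main}. For $d\to\infty$ with $d=n^{o(1)}$, we also leave open the order of $t(\bE)$ between those ranges and the range of Corollary \ref{cor:dense}. Within the latter range, finding the order of $t(\bE)$ is equivalent to finding that of $t^*$.

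\end{document}
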